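# HOW MANY SCENARIOS DECIDE NEAR CONVEXITY? A SHARP HELLY-TYPE THEOREM WITH APPLICATIONS IN ROBUSTNESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum of two nearly convex functions need not be nearly convex, and the known preservation rules require a relative interior qualification condition. We show that, without any such condition, a failure of near convexity is always visible on few scenarios. Consider functions on $\mathbb R^n$ that depend upper semicontinuously on a scenario in a compact metric space. If the maximum over every set of at most $n$ scenarios is nearly convex, then so is the maximum over all scenarios. The number $n$ is best possible. Under the same assumptions, the subdifferential of the maximum is determined by at most $n+1$ scenarios at a time, wherever the maximum is finite. For finitely many scenarios and the sum of the $p$ largest costs, the number $n$ is replaced by $n+p-1$, which is sharp for $n\ge2$. For the sum of all costs no finite number exists, even in the plane.

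**Keywords.** Borsuk–Ulam theorem; Helly-type theorem; Near convexity; Robust optimization; Subdifferential.

**2020 MSC.** 52A35, 90C17, 90C26, 49J53.

## 1. INTRODUCTION

In robust optimization, a decision $x\in\mathbb R^n$ is judged by its worst cost
$$F(x)=\max_{\xi\in U}f(x,\xi)$$
over a set $U$ of scenarios; see [4, 12]. Convex models are well suited to this approach, because $F$ inherits convexity from the functions $f(\cdot,\xi)$.

Near convexity, which goes back to Minty [16], is not inherited in this way. A set is nearly convex if it lies between a convex set and the closure of that set. An open half-space together with an arbitrary subset $T$ of its boundary is nearly convex, but it meets the opposite closed half-space exactly in $T$.

For this reason, the calculus of nearly convex intersections and maxima assumes that the relative interiors involved have a common point; see [7, Theorem 2.1], [17, Corollary 4.8] and [18, Corollary 4.10]. Under such a condition, Quan, An and Tammer [19] studied the function $F$, its subdifferential and the associated robust problem. Rules for finite maxima were developed further in [1, 22]. The condition is not a technicality: without it, passing to closures can change the optimal value [21, Example 3.3]. Yet it excludes many families whose maxima are nearly convex, including some families of convex functions.

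This suggests the following question about [19, Lemma 2.3].

> *Suppose that no qualification condition is available and $F$ is not nearly convex. Must near convexity already fail for the maximum over a bounded number of scenarios? If so, how many are needed?*

We prove that the answer is exactly $n$, provided that $U$ is a compact metric space and $f(x,\cdot)$ is upper semicontinuous for every $x$. More precisely, $n-k+1$ scenarios suffice, where $k$ is the dimension of $\operatorname{dom}F$, and this is sharp for all $1\le k\le n$. For finite $U$ we also treat other ways of combining the costs, in the direction proposed at the end of [19]. The sum of the $p$ largest costs requires $n+p-1$ scenarios when $n\ge2$, and the sum of all costs admits no bound.

To our knowledge, no Helly-type theorem for the property of being nearly convex has appeared before. The closest results that we know are those of Bobylev [6] on star-shaped intersections of compact sets, and of Breen [8] on star-shaped intersections of countable subfamilies. Topological Helly theorems [10, 11] conclude that an intersection is nonempty or acyclic. None of these conclusions implies near convexity. Our proof borrows two devices: the use of the Borsuk–Ulam theorem in Radon-type arguments [2, 11], and the piecewise linear extension of a set function [14].

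Section 2 contains the main theorem and its sharpness. Section 3 treats the subdifferential of $F$. Robust counterpart problems are considered in Section 4, and Section 5 concludes the paper.

We write $\operatorname{co}D$, $\operatorname{aff}D$, $\operatorname{ri}D$ and $\overline D$ for the convex hull, affine hull, relative interior and closure of a set $D$, and $\dim D:=\dim\operatorname{aff}D$. The indicator function of $D$ is $\delta_D$, and $|J|$ is the cardinality of $J$. We put $\overline{\mathbb R}:=[-\infty,\infty]$ and $\max\emptyset:=-\infty$.

## 2. NEAR CONVEXITY OF INTERSECTIONS AND MAXIMA

We begin with the notions and known facts that will be needed.

**Definition 2.1.** A set $D\subseteq\mathbb R^N$ is *nearly convex* if $E\subseteq D\subseteq\overline E$ for some convex set $E$, possibly empty. A function $\varphi:\mathbb R^n\to\overline{\mathbb R}$ is *nearly convex* if its epigraph $\operatorname{epi}\varphi$ is nearly convex. Its domain is $\operatorname{dom}\varphi:=\{x\mid\varphi(x)<\infty\}$.

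**Proposition 2.1.** (see [3, 17, 18] and [20, Section 6])

(i) *A set $D$ is nearly convex if and only if $\operatorname{ri}(\operatorname{co}D)\subseteq D$. In this case $\overline D$ is convex, $\operatorname{ri}D=\operatorname{ri}(\operatorname{co}D)=\operatorname{ri}\overline D$ is dense in $D$, and $[a,b)\subseteq\operatorname{ri}D$ whenever $a\in\operatorname{ri}D$ and $b\in\overline D$.*

(ii) *Near convexity of sets is preserved by linear maps and by intersection with an open convex set.*

(iii) *If $\varphi$ is nearly convex, then $\operatorname{dom}\varphi$ is nearly convex and*
$$\operatorname{ri}(\operatorname{epi}\varphi)=\{(x,\alpha)\mid x\in\operatorname{ri}(\operatorname{dom}\varphi),\ \alpha>\varphi(x)\}.$$

The strict epigraph $\{(x,\alpha)\mid\varphi(x)<\alpha\}$ is dense in $\operatorname{epi}\varphi$. Hence, by (iii), it is nearly convex if and only if $\varphi$ is. By (ii), the sets $\{x\mid\varphi(x)<\alpha\}$, $\alpha\in(-\infty,\infty]$, are then nearly convex as well.

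**Proposition 2.2.** (Borsuk–Ulam theorem; see [15]) *Every odd continuous map from the unit sphere of $\mathbb R^s$ to a real vector space of dimension less than $s$ has a zero.*

Let $U$ be a nonempty compact metric space, and let $D_\xi\subseteq\mathbb R^n$ for $\xi\in U$. For $J\subseteq U$, put $D_J:=\bigcap_{\xi\in J}D_\xi$, with $D_\emptyset:=\mathbb R^n$. We use the following condition, which holds automatically when $U$ is finite.

**(H)** For every $x\in\mathbb R^n$, the set $\{\xi\in U\mid x\in D_\xi\}$ is open in $U$.

The main theorem rests on two lemmas. The first is the source of all our numerical bounds.

**Lemma 2.1.** *Let $C\subseteq\mathbb R^N$, let $z\in\operatorname{ri}(\operatorname{co}C)$, and let $K$ be a finite set. Suppose that a nearly convex set $C_S\subseteq\mathbb R^N$ is given for each nonempty $S\subseteq K$, and that*

(a) *$C\subseteq C_S\subseteq C_{S'}$ whenever $S\subseteq S'$;*

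(b) *$z\notin\operatorname{ri}C_S$ for every $S$;*

(c) *$C_S\cap C_{S'}\subseteq\operatorname{aff}C$ whenever $S\cap S'=\emptyset$.*

*Then $|K|\le N-\dim C$.*

*Proof.* After a translation, $z=0$ and $M:=\operatorname{aff}C$ is a linear subspace. Choose $q_S\in\operatorname{ri}C_S$ for each nonempty $S$, and put $q_\emptyset:=0$. For $y\in\mathbb R^K$, define
$$P(y):=\{i\in K\mid y_i>0\},\qquad G(y):=\int_0^\infty q_{\{i\,\mid\,y_i>\tau\}}\,d\tau .$$
The integrands for $y$ and $y'$ differ on a set of measure at most $\sum_i|y_i-y_i'|$, so $G$ is continuous. If $P(y)=\emptyset$, then $G(y)=0$.

Suppose that $P:=P(y)\ne\emptyset$. We claim that, for every $w\in M$,
$$\varepsilon\,(G(y)+w)\in\operatorname{ri}C_P\quad\text{for all sufficiently small }\varepsilon>0. \tag{2.1}$$
Indeed, $G(y)=\sum_{\emptyset\ne S\subseteq P}\theta_Sq_S$, where $\theta_S\ge0$ and $\theta_P=\min_{i\in P}y_i>0$. With $\theta:=\sum_S\theta_S$, we have
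$$\varepsilon(G(y)+w)=\sum_S\varepsilon\theta_Sq_S+(1-\varepsilon\theta)\,\frac{\varepsilon w}{1-\varepsilon\theta}.$$
For small $\varepsilon$, the point $\varepsilon w/(1-\varepsilon\theta)$ lies in $\operatorname{co}C$, because $0\in\operatorname{ri}(\operatorname{co}C)$. By (a), the right-hand side is then a convex combination of points of $\operatorname{co}C_P$. It gives positive weight to $q_P\in\operatorname{ri}C_P$, so (2.1) follows from Proposition 2.1(i).

If $G(y)$ belonged to $M$, then (2.1) with $w=-G(y)$ would contradict (b). Thus
$$G(y)\notin M\quad\text{whenever }P(y)\neq\emptyset. \tag{2.2}$$

Now assume that $|K|>N-\dim M$. The map $y\mapsto G(y)-G(-y)+M$ from the unit sphere of $\mathbb R^K$ to $\mathbb R^N/M$ is odd and continuous. By Proposition 2.2, there are $y\ne0$ and $w\in M$ with
$$G(y)=G(-y)+w .$$
Replacing $y$ by $-y$ if necessary, we may assume that $P(y)\ne\emptyset$. Then $G(y)\notin M$ by (2.2). Hence $G(-y)\ne0$, and so $P(-y)\ne\emptyset$. Applying (2.1) to $y$ and to $-y$, we obtain, for small $\varepsilon>0$,
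$$\varepsilon G(y)=\varepsilon(G(-y)+w)\in C_{P(y)}\cap C_{P(-y)}.$$
Since $P(y)$ and $P(-y)$ are disjoint, (c) gives $G(y)\in M$. This is a contradiction. □

The second lemma passes from finite to compact families. The sets need not be closed or bounded.

**Lemma 2.2.** *Assume **(H)**. If $D_J$ is nonempty and nearly convex for every finite $J\subseteq U$, then $D_U$ is nonempty and nearly convex.*

*Proof.* Choose a finite $I\subseteq U$ for which $\dim D_I$ is minimal, and let $L:=\operatorname{aff}D_I$. Then $\operatorname{aff}D_{I\cup J}=L$ for every finite $J$. Therefore the sets $O_\xi:=\operatorname{ri}D_{I\cup\{\xi\}}$ are convex and open in $L$. Any finitely many of them have a common point, since $\operatorname{ri}D_{I\cup J}\subseteq O_\xi$ for $\xi\in J$.

Fix a norm on the space of affine functions on $L$, and consider
$$\Gamma:=\{(\xi,a)\mid \xi\in U,\ \|a\|=1,\ a\ge0\text{ on }D_{I\cup\{\xi\}}\}.$$
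If $a(x)<0$ for some $x\in D_{I\cup\{\xi\}}$, then, by **(H)**, the same $x$ serves for all pairs near $(\xi,a)$. Hence $\Gamma$ is closed, and its projection $A$ onto the second factor is compact.

If $(\xi,a)\in\Gamma$, then $a>0$ on $O_\xi$. Thus any finitely many elements of $A$ are positive at a common point, which shows that $0\notin\operatorname{co}A$. As $\operatorname{co}A$ is compact, some linear functional $\ell$ is positive on $A$. The set $A$ contains a positive constant function, so we may normalize $\ell$ by $\ell(1)=1$. Then $\ell$ is the evaluation at a point $z\in L$.

If $z\notin O_\xi$ for some $\xi$, separation in $L$ gives $a\in A$ with $a(z)\le0$, which is impossible. So $z$ belongs to the convex set $E:=\bigcap_{\xi\in U}O_\xi\subseteq D_U$. For $x\in D_U$, Proposition 2.1(i) gives $[z,x)\subseteq E$. Hence $D_U\subseteq\overline E$. □

We can now prove the main result.

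**Theorem 2.1.** *Let $U$ be a compact metric space, and let the sets $D_\xi\subseteq\mathbb R^n$, $\xi\in U$, satisfy **(H)**.*

(i) *If $D_U$ is not nearly convex and $k:=\dim D_U$, then $k\ge1$ and $D_J$ is not nearly convex for some $J\subseteq U$ with $|J|\le n-k+1$.*

(ii) *Suppose that $D_J$ is nearly convex whenever $|J|\le n$. Then $D_U$ and all finite intersections $D_J$ are nearly convex. If moreover $D_U=\emptyset$, then $D_J=\emptyset$ for some $J$ with $|J|\le n+1$.*

*Proof.* (i) Sets with at most one point are convex, so $k\ge1$. By Lemma 2.2, there is a finite $J$ such that $D_J$ is not nearly convex. Take $J$ minimal under inclusion. By Proposition 2.1(i), there are $z\in\operatorname{ri}(\operatorname{co}D_J)$ and $\eta\in J$ with $z\notin D_\eta$. Put
$$C:=D_J,\qquad K:=J\setminus\{\eta\},\qquad C_S:=D_{J\setminus S}.$$
The sets $C_S$ are nearly convex by minimality, and (a) of Lemma 2.1 is clear. Condition (b) holds because $C_S\subseteq D_\eta$. Condition (c) holds because $C_S\cap C_{S'}=D_J$ for disjoint $S,S'$. Therefore
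$$|J|-1\le n-\dim D_J\le n-k.$$

(ii) The first assertion follows from (i), applied to $U$ and to its finite subsets. Suppose that $D_U=\emptyset$. By Lemma 2.2, there is a finite $J$ with $D_J=\emptyset$, and we take it minimal. In $\mathbb R^{n+1}$, put $C:=\{0\}$, $z:=0$, $K:=J$ and
$$C_S:=\{0\}\cup\{\tau(x,1)\mid\tau>0,\ x\in D_{J\setminus S}\}.$$
Each $C_S$ is nearly convex, being the cone over a nonempty nearly convex set. The last coordinate is nonnegative and not identically zero on $C_S$, so $0\notin\operatorname{ri}C_S$. For disjoint $S,S'$, we have $C_S\cap C_{S'}=\{0\}$. Lemma 2.1 gives $|J|\le n+1$. □

We turn to functions. Let $f:\mathbb R^n\times U\to\overline{\mathbb R}$, where $U$ is a nonempty compact metric space. For finite $J\subseteq U$, put
$$F_J(x):=\max_{\xi\in J}f(x,\xi),\qquad F(x):=\sup_{\xi\in U}f(x,\xi).$$
We consider two assumptions.

**(B1)** For every $x\in\mathbb R^n$, the function $f(x,\cdot)$ is upper semicontinuous on $U$.

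**(B2)** The function $F_J$ is nearly convex whenever $|J|\le n$.

Under **(B1)**, the supremum defining $F$ is attained.

**Theorem 2.2.** *Assume **(B1)**. If $F$ is not nearly convex and $k:=\dim(\operatorname{dom}F)$, then $k\ge1$ and $F_J$ is not nearly convex for some $J$ with $|J|\le n-k+1$. Consequently, under **(B1)** and **(B2)**, the function $F$ and all finite maxima $F_J$ are nearly convex.*

*Proof.* A function whose domain has at most one point is convex, so $k\ge1$. Let $D_\xi\subseteq\mathbb R^{n+1}$ be the strict epigraph of $f(\cdot,\xi)$. By **(B1)**, these sets satisfy **(H)**, and $D_U$ is the strict epigraph of $F$. It has dimension $k+1$. For finite $J$, the set $D_J$ is the strict epigraph of $F_J$. Theorem 2.1(i) now gives the bound $(n+1)-(k+1)+1=n-k+1$. The last assertion follows by applying the first one to $U$ and to its finite subsets. □

**Remark 2.1.** Assumption **(B2)** holds if all $f(\cdot,\xi)$ are convex. It also holds under the qualification condition (A1) of [19], by [17, Corollary 4.8]. Example 3.1 below satisfies **(B2)** and falls under neither case. For finite $U$, Theorem 2.2 shows that **(B2)** is necessary and sufficient for all the functions $F_J$ to be nearly convex.

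The first example shows that the bounds cannot be improved, even if all sets but one are closed half-spaces.

**Example 2.1.** Let $1\le k\le n$ and $s:=n-k$, and write $x=(t,y)\in\mathbb R^k\times\mathbb R^s$. Let $\Lambda$ be the convex set of nonzero $y\in\mathbb R^s$ whose first nonzero coordinate is positive. Put $U:=\{0,1,\dots,s\}$ and
$$D_0:=(\mathbb R^k\times\Lambda)\cup\big((\mathbb R^k\setminus\{0\})\times\{0\}\big),\qquad D_i:=\{(t,y)\mid y_i\le0\},\quad 1\le i\le s.$$
Then $D_U=(\mathbb R^k\setminus\{0\})\times\{0\}$ has dimension $k$ and is not nearly convex.

Let $J\subsetneq U$. If $0\notin J$, then $D_J$ is convex. Otherwise, $J$ omits some $j\ge1$. The convex set
$$E:=\mathbb R^k\times\{y\in\Lambda\mid y_i\le0\text{ for all }i\in J\setminus\{0\}\}$$
contains $\mathbb R^k\times\{\varepsilon e_j\}$ for every $\varepsilon>0$, where $e_j$ is the $j$-th unit vector. Hence $E\subseteq D_J\subseteq\overline E$.

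Thus all $n-k+1$ sets are needed in Theorem 2.1(i). Their indicator functions show the same for Theorem 2.2.

The second example shows that neither **(H)** nor compactness can be omitted.

**Example 2.2.** Let $U:=\{0\}\cup\{1/j\mid j\ge1\}$, let $D_0:=\mathbb R^2$, and for $\xi>0$ let
$$D_\xi:=\{(t,y)\mid0<y<\xi\}\cup\{(t,0)\mid t\ne0\}.$$
All finite intersections are nearly convex, but $D_U$ is a punctured line. Here **(H)** fails at $\xi=0$. Deleting this index restores **(H)** and destroys compactness.

## 3. SUBDIFFERENTIAL OF THE MAXIMUM FUNCTION

For $\varphi:\mathbb R^n\to\overline{\mathbb R}$ and a point $\bar x$ where $\varphi$ is finite, let
$$\partial\varphi(\bar x):=\{v\in\mathbb R^n\mid\langle v,x-\bar x\rangle\le\varphi(x)-\varphi(\bar x)\text{ for all }x\in\mathbb R^n\}.$$
The next theorem needs no qualification condition, Lipschitz property or directional derivative, and it covers boundary points of $\operatorname{dom}F$. For finite-valued convex functions, its first formula is the classical reduction theorem of Levin [13], whose approach through Helly's theorem we follow.

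**Theorem 3.1.** *Assume **(B1)** and **(B2)**. Then*
$$\inf_{\mathbb R^n}F=\max_{|J|\le n+1}\ \inf_{\mathbb R^n}F_J. \tag{3.1}$$
*Moreover, at every point $\bar x$ where $F$ is finite,*
$$\partial F(\bar x)=\bigcup\big\{\partial F_J(\bar x)\ \big|\ |J|\le n+1,\ F_J(\bar x)=F(\bar x)\big\}. \tag{3.2}$$

*Proof.* Put $\alpha:=\inf F$. Since $F_J\le F$, it suffices for (3.1) to find $J$ with $|J|\le n+1$ and $F_J\ge\alpha$. We may assume that $\alpha>-\infty$. The sets $D_\xi:=\{x\mid f(x,\xi)<\alpha\}$ satisfy **(H)**. For $|J|\le n$, the set $D_J=\{x\mid F_J(x)<\alpha\}$ is nearly convex. Because the supremum defining $F$ is attained, $D_U=\emptyset$. Theorem 2.1(ii) supplies the required $J$.

The inclusion $\supseteq$ in (3.2) follows from $F_J\le F$. Conversely, let $v\in\partial F(\bar x)$. The family $f(x,\xi)-\langle v,x-\bar x\rangle$ also satisfies **(B1)** and **(B2)**, and the infimum of its maximum is $F(\bar x)$. By (3.1), there is $J$ with $|J|\le n+1$ such that
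$$F_J(x)-\langle v,x-\bar x\rangle\ge F(\bar x)\ge F_J(\bar x)\quad\text{for all }x.$$
Taking $x=\bar x$ gives $F_J(\bar x)=F(\bar x)$. Hence $v\in\partial F_J(\bar x)$. □

The formulas in [19, Theorem 2.1] and [22, Theorem 2.9] use subdifferentials of individual scenarios. So does the formula for convex data in [9, Proposition 1], after restriction to $\operatorname{dom}F$. The following example shows why (3.2) uses groups of scenarios instead.

**Example 3.1.** On $\mathbb R^2$, let
$$f((t,y),1):=\begin{cases}0&\text{if }y>0,\text{ or if }y=0\text{ and }t<0,\\ 1&\text{if }y=0\text{ and }t\ge0,\\ \infty&\text{if }y<0,\end{cases}$$
and let $f(x,2):=f(-x,1)$. Both functions are nearly convex and not convex. The relative interiors of their domains are disjoint. Their maximum $F=1+\delta_{\mathbb R\times\{0\}}$ is convex, so **(B1)** and **(B2)** hold.

Both scenarios are active at the origin, which lies in $\operatorname{ri}(\operatorname{dom}F)$, and $\partial F(0)=\{0\}\times\mathbb R$. However, each function equals $1$ at the origin and vanishes at points of $\operatorname{dom}F$ arbitrarily close to it. Therefore
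$$\partial f(\cdot,\xi)(0)=\partial\big(f(\cdot,\xi)+\delta_{\operatorname{dom}F}\big)(0)=\emptyset,\qquad\xi=1,2.$$

## 4. APPLICATIONS TO ROBUST COUNTERPART PROBLEMS

As in [19, Section 4], consider the strictly robust counterpart
$$\min_{x\in\mathbb R^n}\ \max_{\xi\in U_0}f_0(x,\xi)\quad\text{subject to}\quad f_i(x,\xi)\le0\ \text{ for all }\xi\in U_i,\ i=1,\dots,m. \tag{RC}$$
Here $U_0,\dots,U_m$ are nonempty compact metric spaces. The functions $f_i$ take values in $(-\infty,\infty]$ and are upper semicontinuous in $\xi$ for every $x$. Let $U$ be the disjoint union of $U_0,\dots,U_m$. The symbols $F$ and $F_J$, for $J\subseteq U_0$, refer to $f_0$.

For $J\subseteq U$, define $\Phi_J(x):=\sup_{\xi\in J\cap U_0}f_0(x,\xi)$ if $x$ satisfies the constraints indexed by $J$, and $\Phi_J(x):=\infty$ otherwise. Thus (RC) is the problem of minimizing $\Phi_U$.

**Theorem 4.1.** (Finitely Many Constraint Scenarios) *Suppose that $U_1,\dots,U_m$ are finite and that $\Phi_J$ is nearly convex whenever $|J|\le n$. Then $\Phi_U$ is nearly convex. A feasible point $\bar x\in\operatorname{dom}F$ solves* (RC) *if and only if there is $J\subseteq U$ with*
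$$|J|\le n+1,\qquad\Phi_J(\bar x)=F(\bar x),\qquad0\in\partial\Phi_J(\bar x).$$

*Proof.* For $\xi\in U_0$, put $\psi(x,\xi):=f_0(x,\xi)$. For $\xi\in U_i$ with $i\ge1$, put $\psi(x,\xi):=-\infty$ if $f_i(x,\xi)\le0$, and $\psi(x,\xi):=\infty$ otherwise. The latter indices are isolated in $U$, so $\psi$ satisfies **(B1)**. Since $\Phi_J=\sup_{\xi\in J}\psi(\cdot,\xi)$, Theorems 2.2 and 3.1 apply. □

For convex constraints, we obtain a multiplier rule with arbitrary compact uncertainty sets.

**Theorem 4.2.** (Convex Constraints) *Suppose that*

(i) *$F_J$ is nearly convex for every $J\subseteq U_0$ with $|J|\le n$;*

(ii) *$f_i(\cdot,\xi)$ is finite and convex for all $i\ge1$ and $\xi\in U_i$;*

(iii) *some $x_0\in\operatorname{dom}F$ satisfies $f_i(x_0,\xi)<0$ for all $i\ge1$ and $\xi\in U_i$.*

*Then a feasible point $\bar x\in\operatorname{dom}F$ solves* (RC) *if and only if there are a set $J\subseteq U_0$, constraint functions $g_j=f_{i_j}(\cdot,\xi_j)$ with $i_j\ge1$ and $\xi_j\in U_{i_j}$, and numbers $\lambda_j\ge0$, $j=1,\dots,r$, such that $|J|+r\le n+1$ and*
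$$F_J(\bar x)=F(\bar x),\qquad\lambda_jg_j(\bar x)=0\ \ (1\le j\le r),\qquad0\in\partial F_J(\bar x)+\sum_{j=1}^r\lambda_j\partial g_j(\bar x). \tag{4.1}$$

*Proof.* If (4.1) holds and $x$ is feasible, the subgradient inequalities give
$$F(x)\ge F_J(x)+\sum_j\lambda_jg_j(x)\ge F(\bar x).$$

Conversely, let $\bar x$ be a solution and put $\alpha:=F(\bar x)$. Let $D_\xi:=\{x\mid f_0(x,\xi)<\alpha\}$ for $\xi\in U_0$, and $D_\xi:=\{x\mid f_i(x,\xi)<0\}$ for $\xi\in U_i$, $i\ge1$. These sets satisfy **(H)** and have empty intersection. Their finite intersections are nearly convex by Theorem 2.2 and Proposition 2.1(ii). By Theorem 2.1(ii), there are $J$ and $g_1,\dots,g_r$ with $|J|+r\le n+1$ such that
$$F_J\ge\alpha\quad\text{on}\quad V:=\{x\mid g_j(x)<0,\ j=1,\dots,r\}.$$
Since $x_0\in V$, the set $J$ is nonempty. As $V$ is open and $x_0\in\operatorname{dom}F_J$, there is $z\in V\cap\operatorname{ri}(\operatorname{dom}F_J)$.

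Let $x\in\operatorname{dom}F_J$ belong to $\Omega:=\{x\mid g_j(x)\le0,\ j=1,\dots,r\}$. For $0<\tau<1$, the point $x_\tau:=(1-\tau)x+\tau z$ lies in $V$. Proposition 2.1(i) and (iii) give
$$\alpha\le F_J(x_\tau)\le(1-\tau)F_J(x)+\tau(F_J(z)+1).$$
Letting $\tau\downarrow0$, we see that $F_J\ge\alpha$ on $\Omega$. Hence $F_J(\bar x)=\alpha$ and $0\in\partial(F_J+\delta_\Omega)(\bar x)$.

The subdifferential is additive for two proper nearly convex functions whose domains have a common relative interior point [18, Corollary 5.5]. Here $z$ is such a point, so $0\in\partial F_J(\bar x)+\partial\delta_\Omega(\bar x)$. Finally, since $V\neq\emptyset$, the normal cone $\partial\delta_\Omega(\bar x)$ is the sum of the cones generated by $\partial g_j(\bar x)$ over the indices with $g_j(\bar x)=0$; see [20, Corollaries 23.7.1 and 23.8.1]. This proves (4.1). □

We now consider other ways of combining the scenario costs. For the rest of this section, $U$ is a finite set and $f_\xi:\mathbb R^n\to(-\infty,\infty]$ for $\xi\in U$. We write $\Delta_J:=\bigcap_{\xi\in J}\operatorname{dom}f_\xi$. For $1\le p\le|J|$, put
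$$F^{[p]}_J(x):=\max_{I\subseteq J,\ |I|=p}\ \sum_{\xi\in I}f_\xi(x).$$
This is the sum of the $p$ largest costs, as in the budgeted model of Bertsimas and Sim [5]. Its domain is $\Delta_J$.

**Theorem 4.3.** (Budgeted Robustness) *Let $1\le p\le|U|$. If $F^{[p]}_J$ is nearly convex whenever $p\le|J|\le n+p-1$, then $F^{[p]}_U$ is nearly convex.*

*Proof.* Suppose not. Among the sets $J$ with $|J|\ge p$ for which $C:=\operatorname{epi}F_J^{[p]}$ is not nearly convex, choose a minimal one. Then $\Delta_J$ has at least two points, so $\dim C\ge2$. Take $z=(x,\alpha)\in\operatorname{ri}(\operatorname{co}C)\setminus C$. There is $I\subseteq J$ with $|I|=p$ and $\sum_{\xi\in I}f_\xi(x)>\alpha$. Put
$$K:=J\setminus I,\qquad C_S:=\operatorname{epi}F^{[p]}_{J\setminus S}.$$
These sets are nearly convex by minimality, and they satisfy (a) of Lemma 2.1. None of them contains $z$, since $I\subseteq J\setminus S$. For disjoint $S,S'$, we have
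$$C_S\cap C_{S'}\subseteq\Delta_J\times\mathbb R\subseteq\operatorname{aff}C.$$
Lemma 2.1 gives $|J|-p\le(n+1)-2$, contrary to the hypothesis. □

The next example shows that this bound is sharp, and that plain sums admit no bound at all.

**Example 4.1.** Let $n\ge2$ and $p\ge1$. Write $x=(t,y)\in\mathbb R\times\mathbb R^{n-1}$, let $\Lambda\subseteq\mathbb R^{n-1}$ be as in Example 2.1, and put $\Sigma:=[-1,1]\times\{0\}$. Define
$$b(t,y):=\begin{cases}0&\text{if }|t|\le1,\ y\in\Lambda,\\ 2p-t^2&\text{if }(t,y)\in\Sigma,\\ \infty&\text{otherwise,}\end{cases}\qquad c_i(t,y):=\begin{cases}(p-1)t^2&\text{if }y_i\le0,\\ \infty&\text{otherwise.}\end{cases}$$
Let the family consist of $p$ copies of $b$ and of $c_1,\dots,c_{n-1}$, so that $|U|=n+p-1$. All its members are nearly convex, and $b>c_i$ on $\Sigma$. The function $F_U^{[p]}$ has domain $\Sigma$ and equals $p(2p-t^2)$ there, so it is not nearly convex.

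Let $J\subsetneq U$ with $|J|\ge p$, and let $r$ be the number of copies of $b$ in $J$. There are three cases.

1. If $r=0$, then $F_J^{[p]}$ is convex.
2. Suppose that $r\ge1$ and $J$ contains every $c_i$. Then $r\le p-1$ and $\Delta_J=\Sigma$. On $\Sigma$, we have $F_J^{[p]}=r(2p-t^2)+(p-r)(p-1)t^2$. This is convex, because $(p-r)(p-1)\ge r$.
3. Suppose that $r\ge1$ and $J$ omits some $c_j$. Then $\Delta_J=E\cup\Sigma$, where $E:=[-1,1]\times\{y\in\Lambda\mid y_i\le0\text{ for }c_i\in J\}$ is convex and $\Sigma\subseteq\overline E$. Put $h:=\min\{p,|J|-r\}\,(p-1)t^2$. Then $F_J^{[p]}=h$ on $E$ and $F_J^{[p]}\ge h$ on $\Sigma$. So $\operatorname{epi}F_J^{[p]}$ lies between $\operatorname{epi}(h+\delta_E)$ and its closure.

Thus $n+p-1$ cannot be lowered in Theorem 4.3.

Now take $n=2$ and add the functions instead. The sums $rb$ with $1\le r\le p$ are nearly convex, and the sums $rb+c_1$ with $0\le r\le p-1$ are convex. The full sum $pb+c_1$ has domain $\Sigma$ and equals $2p^2-t^2$ there. So, for every $p$, there are $p+1$ functions on $\mathbb R^2$ whose sum is not nearly convex, although every proper subsum is.

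The number $n$ returns if one tests all positive weights rather than a single choice. To prove this, we use a description of near convexity by Jensen's inequality.

**Lemma 4.1.** *A function $\varphi:\mathbb R^n\to(-\infty,\infty]$ is nearly convex if and only if $\operatorname{dom}\varphi$ is nearly convex and*
$$\varphi\Big(\sum_j\theta_jx_j\Big)\le\sum_j\theta_j\varphi(x_j) \tag{4.2}$$
*for every convex combination $\sum_j\theta_jx_j$ of points of $\operatorname{dom}\varphi$ that lies in $\operatorname{ri}(\operatorname{dom}\varphi)$.*

*Proof.* Let $\varphi$ be nearly convex, and put $x:=\sum_j\theta_jx_j$ and $\alpha:=\sum_j\theta_j\varphi(x_j)$. By Proposition 2.1, $\operatorname{dom}\varphi$ is nearly convex, $(x,\alpha)\in\overline{\operatorname{epi}\varphi}$ and $(x,\varphi(x)+1)\in\operatorname{ri}(\operatorname{epi}\varphi)$. The open segment between these two points lies in $\operatorname{epi}\varphi$, so $\varphi(x)\le\alpha$.

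Conversely, let $(x,\alpha)\in\operatorname{ri}(\operatorname{co}\operatorname{epi}\varphi)$. Linear maps commute with relative interiors of convex sets [20, Theorem 6.6]. Hence $x\in\operatorname{ri}(\operatorname{co}\operatorname{dom}\varphi)=\operatorname{ri}(\operatorname{dom}\varphi)$. Writing $(x,\alpha)$ as a convex combination of points of $\operatorname{epi}\varphi$, we obtain $\varphi(x)\le\alpha$ from (4.2). Proposition 2.1(i) completes the proof. □

**Theorem 4.4.** (Monotone Convex Aggregation) *Suppose that $\sum_{\xi\in J}w_\xi f_\xi$ is nearly convex whenever $1\le|J|\le n$ and all $w_\xi>0$. Let $\rho:\mathbb R^U\to\mathbb R$ be convex and nondecreasing in each variable. Then the function equal to $\rho\big((f_\xi(x))_{\xi\in U}\big)$ on $\Delta_U$ and to $\infty$ elsewhere is nearly convex.*

*Proof.* For $|J|\le n$, the set $\Delta_J$ is nearly convex by Proposition 2.1(iii). Fix $\eta\in U$. If $\eta\in J$ and $|J|\le n$, apply (4.2) to $f_\eta+\varepsilon\sum_{\xi\in J\setminus\{\eta\}}f_\xi$ and let $\varepsilon\downarrow0$. By Lemma 4.1, $f_\eta+\delta_{\Delta_J}$ is nearly convex.

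Put $\psi(\cdot,\eta):=f_\eta$. For $\xi\ne\eta$, let $\psi(\cdot,\xi)$ equal $-\infty$ on $\operatorname{dom}f_\xi$ and $\infty$ elsewhere. The maximum of $\psi$ over $J$ is $f_\eta+\delta_{\Delta_J}$ if $\eta\in J$, and it has epigraph $\Delta_J\times\mathbb R$ otherwise. Thus $\psi$ satisfies **(B2)**. By Theorem 2.2, $f_\eta+\delta_{\Delta_U}$ is nearly convex.

Consequently, $\Delta_U$ is nearly convex, and every $f_\eta$ satisfies (4.2) for convex combinations of points of $\Delta_U$ that lie in $\operatorname{ri}\Delta_U$. Since $\rho$ is convex and nondecreasing, the composite function satisfies the same inequality. It is nearly convex by Lemma 4.1. □

The indicator functions of the sets in Example 2.1, with $k=1$, show that $n$ cannot be lowered in Theorem 4.4.

## 5. CONCLUSIONS

For a compact scenario space and upper semicontinuous dependence on the scenario, near convexity of all maxima over at most $n$ scenarios forces near convexity of the worst-case function on $\mathbb R^n$. This number is sharp. The same assumptions give a subdifferential formula that uses at most $n+1$ scenarios at a time. For finitely many scenarios and $n\ge2$, the sharp number for the sum of the $p$ largest costs is $n+p-1$, while plain sums have no such number.

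The extremal family in Example 2.1 uses a lexicographic boundary structure of full depth. It would be interesting to know which natural restrictions on the boundaries of the sets lead to a bound independent of the dimension.

## REFERENCES

[1] An, Son, Ngoan, Optimality conditions and sensitivity analysis in parametric nearly convex minimax programming, Optim. Lett. (2026), doi:10.1007/s11590-026-02330-9.

[2] E.G. Bajmóczy, I. Bárány, On a common generalization of Borsuk's and Radon's theorem, Acta Math. Acad. Sci. Hungar. 34 (1979), 347–350.

[3] H.H. Bauschke, S.M. Moffat, X. Wang, Near equality, near convexity, sums of maximally monotone operators, and averages of firmly nonexpansive mappings, Math. Program. 139 (2013), 55–70.

[4] A. Ben-Tal, L. El Ghaoui, A. Nemirovski, Robust Optimization, Princeton University Press, Princeton, 2009.

[5] D. Bertsimas, M. Sim, The price of robustness, Oper. Res. 52 (2004), 35–53.

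[6] N.A. Bobylev, The Helly theorem for star-shaped sets, J. Math. Sci. (New York) 105 (2001), 1819–1825.

[7] R.I. Boţ, G. Kassay, G. Wanka, Duality for almost convex optimization problems via the perturbation approach, J. Glob. Optim. 42 (2008), 385–399.

[8] M. Breen, A Helly-type theorem for countable intersections of starshaped sets, Arch. Math. 84 (2005), 282–288.

[9] R. Correa, A. Hantoute, M.A. López, Subdifferential of the supremum function: moving back and forth between continuous and non-continuous settings, arXiv:2004.01173, 2020.

[10] L. Danzer, B. Grünbaum, V. Klee, Helly's theorem and its relatives, In: Convexity, Proc. Sympos. Pure Math. 7, 101–180, Amer. Math. Soc., Providence, 1963.

[11] X. Goaoc, P. Paták, Z. Patáková, M. Tancer, U. Wagner, Bounding Helly numbers via Betti numbers, arXiv:1310.4613, 2013.

[12] K. Klamroth, E. Köbis, A. Schöbel, C. Tammer, A unified approach to uncertain optimization, Eur. J. Oper. Res. 260 (2017), 403–420.

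[13] V.L. Levin, Application of E. Helly's theorem to convex programming, problems of best approximation and related questions, Math. USSR-Sb. 8 (1969), 235–247.

[14] L. Lovász, Submodular functions and convexity, In: Mathematical Programming: The State of the Art, 235–257, Springer, Berlin, 1983.

[15] J. Matoušek, Using the Borsuk–Ulam Theorem, Springer, Berlin, 2003.

[16] G.J. Minty, On the maximal domain of a "monotone" function, Michigan Math. J. 8 (1961), 135–137.

[17] S.M. Moffat, W.M. Moursi, X. Wang, Nearly convex sets: fine properties and domains or ranges of subdifferentials of convex functions, Math. Program. 160 (2016), 193–223.

[18] N.M. Nam, N.N. Thieu, N.D. Yen, Near convexity and generalized differentiation, J. Convex Anal. 32 (2025).

[19] V.H. Quan, D.T.V. An, C. Tammer, Nonsmooth nearly convex optimization problems and applications in robustness, J. Nonlinear Var. Anal. 11 (2027), 239–256.

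[20] R.T. Rockafellar, Convex Analysis, Princeton University Press, Princeton, 1970.

[21] N.N. Thieu, N.D. Yen, Optimization problems with nearly convex objective functions and nearly convex constraint sets, arXiv:2602.09560, 2026.

[22] N.V. Tuyen, L.T.T. Huyen, N.H. Hung, N.V. Hao, Refined results on optimality conditions and sensitivity analysis in parametric nearly convex minimax programming, arXiv:2612.48292.
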